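# A CONVERSE TO THE SERIES METHOD AND THE ELIMINATION OF LOOPS FROM RANDOM VARIATE GENERATION IN THE REAL-NUMBER MODEL

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

An atomless law on the line can be generated exactly, using uniform variates, real constants, comparisons, the integer part and analytic operations, if and only if it has a lower semicontinuous density. Equivalently, the lower bounds of the series method exist as step functions. Every such law is produced by one fixed loop-free expression in three uniform variates, in which only six real constants depend upon the law. This extends to families with a jointly lower semicontinuous density on a closed parameter set. Under explicit computability conditions, there is a loop-free formula with one uniform variate and integer constants. These formulas rely on unit-cost operations with enormous numbers. If only the four arithmetic operations and comparisons are allowed, the series method is optimal in the worst case: for densities of noninteger Hölder order $s$ on $[0,1]^d$, the best tail for the running time is of order $t^{-s/d}$.

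*Key Words and Phrases:* random variate generation; series method; one-liners; lower bounds; Kolmogorov-Smirnov distribution.

## 1. INTRODUCTION

Suppose that a random variable with law $\mu$ must be produced exactly from uniform variates. The series method of Devroye (1981) does this by enclosing the density between convergent bounds, which are refined until a rejection test can be decided. Its running time is unbounded and may have infinite mean. We ask which laws can be generated by any method whatever, when the loops can be removed, and when the series method cannot be improved.

We work in the usual real-number model (see Devroye (1986) or Blum, Shub and Smale (1989)). A *program* has finitely many instructions, finitely many real constants and unlimited memory. In one step it can draw an independent uniform $(0,1)$ variate, move a number, branch on a sign, or apply an operation. The operations are $+,-,\times,/$, the integer part $\lfloor\cdot\rfloor$, and any finite list of real-analytic functions on open sets, such as $\exp$, $\log$, $\tan$ and $\Gamma$. A program is *arithmetic* if its only operations are $+,-,\times,/$. It *generates* $\mu$ if it halts with probability one and its output has law $\mu$. Its number of steps is denoted by $T$.

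A *one-liner* (Devroye (1996)) is a fixed formula in uniform variates, parameters and constants. Ours use only $+,-,\times,/$, mod, $\lfloor\cdot\rfloor$, $\exp$, $\log$ and $\tan$. We call a one-liner *simple* if it is an expression in which each uniform variate occurs once, and *extended* if intermediate results may be reused.

**Theorem 1.** *For an atomless law $\mu$ on $\mathbb R$, the following are equivalent:*

*(i) some program generates $\mu$;*

*(ii) $\mu$ has a lower semicontinuous density $f:\mathbb R\to[0,\infty]$;*

*(iii) there are step functions $0\le g_1\le g_2\le\cdots$ converging almost everywhere to a density of $\mu$;*

*(iv) some arithmetic program generates $\mu$;*

*(v) some simple one-liner generates $\mu$.*

The expression in (v) is the same for all laws. For $\gamma=(a,b,c)\in(0,1)^3$ put

$$D_c(n)=-\big\lfloor\log_2\big((c\,2^n)\bmod 1\big)\big\rfloor,\qquad \Lambda_\gamma(n)=D_c\big(2^{D_b(D_a(2^n))}\big). \tag{1}$$

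We allow a parameter $\theta\in\mathbb R^k$, where $k\ge0$ is fixed, and write

$$r=1+\lfloor\theta_1^2+\cdots+\theta_k^2\rfloor,\qquad t_i=\tfrac12+2^{-r-1}\theta_i. \tag{2}$$

Note that $|\theta_i|\le r$ and $0<t_i<1$.

**Algorithm A1 (The Series Method in One Line).**

1.1 Generate independent uniform $(0,1)$ variates $U_1,U_2,U_3$. Set $J=-\lfloor\log_2U_1\rfloor$ and $N=2^J3^r$.

1.2 For $t=t_1,\dots,t_k,U_2$ in turn, replace $N$ by $\lfloor(1+t)\Lambda_\gamma(N)\rfloor$.

1.3 Set $Z=\log_2(\Lambda_{\gamma'}(N)+U_3)\bmod 1$. Exit with $X=\tan\big(\pi(2^Z-\tfrac32)\big)$.

Substituting each assignment into the next gives a simple one-liner. For $k=0$ it has fewer than sixty operations, if $2^x$ and $\log_2x$ count as one each.

**Theorem 2.** *Let $\Theta\subset\mathbb R^k$ be closed. Let $f:\Theta\times\mathbb R\to[0,\infty]$ be lower semicontinuous, with $f(\theta,\cdot)$ a density for every $\theta$. There exist $\gamma,\gamma'\in(0,1)^3$ such that, for every $\theta\in\Theta$, the output of A1 has density $f(\theta,\cdot)$. The family also has an extended one-liner in a single uniform variate.*

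Integer-valued families with probabilities $p(\theta,i)$ continuous in $\theta$ are included. Take $f(\theta,x)=p(\theta,\lfloor x\rfloor)$ off the integers and $f=0$ on them, and round the output down. When $\Theta\subset\mathbb Z^k$, no regularity in $\theta$ is required. Thus any sequence of atomless laws that can be generated, at whatever cost, can be generated in a constant number of steps.

The constants in Theorem 2 store infinite tables and need not be computable. The removal of loops does not depend upon such constants, however. Call an algorithm *elementary* if its running time on a Turing machine is bounded by a tower of exponentials of fixed height. An integer function is elementary if such an algorithm computes it.

**Theorem 3.** *Let $(\mu_\theta)$ satisfy one of the following conditions.*

*(a) $\Theta\subset\mathbb Z^k$, and the laws are all atomless or all integer-valued. One arithmetic program with integer constants generates $\mu_\theta$ from the input $\theta$, with $E(T)$ bounded by an elementary function of $\max_i|\theta_i|$.*

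*(b) $\Theta=\mathbb R^k$, and $\mu_\theta$ has a density $f(\theta,\cdot)$ whose values at dyadic points $(\theta,x)$ can be computed to any requested number of places by an elementary algorithm. For some elementary $B$ and all integers $r\ge1$, the first absolute moment is at most $B(r)$ on $[-r,r]^k$, and $f$ has Lipschitz constant $B(r)$ on $[-r,r]^k\times[i,i+1)$ for every integer $|i|\le r$.*

*Then the family has an extended one-liner with one uniform variate, integer constants, and the operations $+,-,\times,/,\lfloor\cdot\rfloor,2^x$.*

Without the integer part the answer changes. Write $C^s$ for the functions on $[0,1]^d$ whose derivatives of order $\lfloor s\rfloor$ are Hölder continuous with exponent $s-\lfloor s\rfloor$.

**Theorem 4.** *Let $s>0$ be a noninteger.*

*(i) Every density in $C^s$ is generated by an arithmetic program that implements the series method and satisfies $P(T>t)=O(t^{-s/d})$.*

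*(ii) There is a density in $C^s$, with values in $[\frac12,\frac32]$, for which every arithmetic generator satisfies $P(T>t)\ge ct^{-s/d}$ for all $t\ge1$. Here $c>0$ depends upon the generator.*

*In particular, all densities in $C^s$ have arithmetic generators of finite average time if and only if $s>d$.*

For the problem of describing the laws obtainable from a given set of operations, see Devroye (2010). One-liners have so far been found family by family. Devroye (1996) left the gamma and Poisson families open. Greaves (2026a, 2026b) obtained extended one-liners in three uniform variates for them, and Devroye (2026) obtained one-liners by the acceptance-complement method.

Those formulas are usable, and ours are not, since they handle numbers of astronomical size. Theorems 2 and 3 settle the question of existence. They also show that, for the families covered, uniformly bounded time is automatic in the standard model, so that a claim of speed must also restrict the sizes of the numbers or the operations used.

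Several ingredients are borrowed. The decomposition of Section 2 adapts ideas of Knuth and Yao (1976) and Keane and O'Brien (1994). For formulas that store sequences in real constants, see Boshernitzan (1986) and Laczkovich and Ruzsa (2000). For the power of unit-cost integer division, see Shamir (1979). Section 5 combines coding as in Kolmogorov and Tikhomirov (1959) with counting as in Warren (1968) and Goldberg and Jerrum (1995). Yarotsky (2018) uses a similar combination for the approximation of functions.

## 2. THE CONVERSE OF THE SERIES METHOD

**Lemma 1.** *If a program generates an atomless law on $\mathbb R$, this law has a lower semicontinuous density.*

**Proof.** A *path* is the record of the signs tested and the integer parts obtained during a halting run. There are countably many paths. Fix one. We claim that, after each step, the set of values of the uniform variates consistent with the path is the union of an open set $O$ and a null set, and that all stored numbers are analytic functions on $O$.

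Drawing a variate replaces $O$ by $O\times(0,1)$. An analytic operation restricts $O$ to the inverse image of an open set. A sign test or an integer part restricts $O$ by an open condition on an analytic function $G$, by a condition $G=i$, or by the union of two such conditions. On each of the countably many components of $O$, the set $\{G=i\}$ is either the whole component or null. The claim follows by induction.

Let $F$ be the output, an analytic function on the final set $O\subset(0,1)^n$. Since the law has no atoms, $F$ is constant on no component. Hence $\nabla F\ne0$ almost everywhere on $O$. Up to a null set, $O$ is therefore a countable disjoint union of open cubes, on each of which, for some $i$, the map

$$u\mapsto\big(F(u),(u_l)_{l\ne i}\big)$$

is a diffeomorphism onto an open set $W$. Such a cube contributes the density

$$x\mapsto\int 1_W(x,y)\,\Delta(x,y)\,dy,$$

where $\Delta$ is the absolute Jacobian of the inverse map. The integrand is nonnegative and lower semicontinuous, so the integral is lower semicontinuous by Fatou's lemma. The same is then true of the sum over all cubes and all paths. ∎

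We next put the lower bounds into a standard form. A *brick of level $\ell$* is a square

$$[b2^{-\ell},(b+1)2^{-\ell})\times[h2^{-\ell},(h+1)2^{-\ell}),\qquad b,h\in\mathbb Z,\ h\ge0.$$

Its first factor is its *base*. Write $|\cdot|$ for area, and let

$$H(\theta)=\{(x,y):0\le y<f(\theta,x)\},\qquad\Theta_r=\Theta\cap[-r,r]^k.$$

A *lower scheme* assigns to all integers $r,j\ge1$ a level $\ell=\ell(r,j)$, and to each $\theta\in\Theta_r$ a finite union $A_{r,j}(\theta)$ of bricks of that level. This set must depend upon $\theta$ only through the vector $\lfloor2^\ell\theta\rfloor$, and must satisfy

$$A_{r,j}(\theta)\subset H(\theta)\ \text{ up to a null set},\qquad|A_{r,j}(\theta)|\ge1-2^{-j}. \tag{3}$$

After subdividing bricks, we may always assume that $\ell(r,j)\ge j$ and that $\ell(r,j)$ is nondecreasing in $j$.

**Lemma 2.** *Under the assumptions of Theorem 2, a lower scheme exists.*

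**Proof.** Fix $r$ and $j$. For $\theta\in\Theta_r$, let $A^\ell(\theta)$ be the union of the bricks of level $\ell$ that lie in $H(\theta')$ for every $\theta'\in\Theta_r$ with $\lfloor2^\ell\theta'\rfloor=\lfloor2^\ell\theta\rfloor$. There are finitely many of them, because $|H(\theta)|=1$.

Given $\theta_0\in\Theta_r$, choose a compact set $C\subset H(\theta_0)$ with $|C|\ge1-2^{-j}$. By lower semicontinuity, the set $\{y<f(\theta,x)\}$ is open in $\Theta\times\mathbb R\times[0,\infty)$. For some $\delta>0$ it therefore contains every point of that space within distance $\delta$ of $\{\theta_0\}\times C$, in the maximum norm.

If $\theta$ is within $\delta/2$ of $\theta_0$ and $2^{-\ell}<\delta/2$, every brick of level $\ell$ that meets $C$ is part of $A^\ell(\theta)$. Thus $|A^\ell(\theta)|\ge1-2^{-j}$. Since $\Theta_r$ is compact, one value of $\ell$ serves for all $\theta$. ∎

**Lemma 3.** *Given a lower scheme and $r$, there are disjoint sets $E_1(\theta),E_2(\theta),\dots$, for $\theta\in\Theta_r$, whose union is $H(\theta)$ up to a null set. With $\ell=\ell(r,j)$, the set $E_j(\theta)$ consists of exactly $2^{2\ell-j}$ bricks of level $\ell$, and depends upon $\theta$ only through $\lfloor2^\ell\theta\rfloor$.*

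**Proof.** Suppose that $E_1,\dots,E_{j-1}$ have been chosen. Their union is made of bricks of level $\ell$ and has area $1-2^{1-j}$. By (3), the bricks of $A_{r,j}$ outside it have total area at least $2^{-j}$. Let $E_j$ consist of the first $2^{2\ell-j}$ of them in lexicographic order. The areas of the $E_j$ add up to $1=|H(\theta)|$. ∎

**Algorithm A2 (The One-Sided Series Method).**

2.1 Generate $J$ with $P(J=j)=2^{-j}$, $j\ge1$. Set $\ell=\ell(r,J)$, with $r$ as in (2).

2.2 Generate $I$ uniformly on $\{0,\dots,2^{2\ell-J}-1\}$. Let $b2^{-\ell}$ be the left end of the base of brick number $I$ in $E_J(\theta)$.

2.3 Generate a uniform $(0,1)$ variate $V$. Exit with $(b+V)2^{-\ell}$.

By Lemma 3, the output is distributed as the first coordinate of a uniform point in $H(\theta)$. Its density is therefore $f(\theta,\cdot)$.

**Proof of Theorem 1.** Lemma 1 shows that (i) implies (ii). Given (ii), the lengths of the vertical sections of $E_1\cup\dots\cup E_j$ are step functions as in (iii). Given (iii), redefine each $g_j$ to be zero at its jumps. Then $\sup_jg_j$ is a lower semicontinuous density, which is (ii).

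To obtain (iv) from (ii), list all the values of $\ell$ and $b$ used by A2, coded as positive integers. Let these be the lengths of the successive runs of zeros in the binary expansion of a constant. An arithmetic program can read this expansion by doubling and comparing, and it can obtain $J$ and $I$ from uniform variates in the same way.

Theorem 2, proved in the next section, shows that (ii) implies (v). Both (iv) and (v) imply (i). ∎

**Remark 1.** No singular continuous law can be generated. Nor can the uniform law on a nowhere dense compact set $C\subset[0,1]$ of positive measure, although its density is bounded. The uniform law on $(0,1)\setminus C$ can be generated, but its density has no convergent sequence of upper step bounds. So the upper bounds of the series method cannot be added to (iii). The sum of two independent variables with densities $f$ and $g$ can always be generated, because $f*g$ is the increasing limit of the continuous functions $\min(f,n)*g$.

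**Remark 2.** Joint semicontinuity is close to necessary in Theorem 2. Suppose that one program generates an atomless law for every $\theta$ in an open set. Repeat the proof of Lemma 1 in the variables $(\theta,u)$, differentiating in $u$ only, and apply Fubini's theorem. This gives a jointly lower semicontinuous function that is the density for almost every $\theta$.

## 3. ANALYSIS OF ALGORITHM A1

We show that A1 carries out A2. The levels $\ell(r,j)$ may grow arbitrarily fast, and no random quantity may be used twice. The next lemma deals with both difficulties, since $n$ occurs only once in (1).

**Lemma 4.** *For every function $g$ from the positive integers to the positive integers, there is a $\gamma$ such that $\Lambda_\gamma(n)=g(n)$ for all $n\ge1$.*

**Proof.** Let $S$ be an infinite set of positive integers with infinite complement, and let $c=\sum_{m\in S}2^{-m}$. If the least element of $S$ above $n$ is $n+\delta$, then

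$$2^{-\delta}<(c\,2^n)\bmod1<2^{1-\delta}.$$

Hence $D_c(n)=\delta$. It remains to choose the sets $S_a,S_b,S_c$ that define the three constants.

Put $k_0=0$ and $k_1=1$. Given $k_j$, let

$$G_j=\max_{n\le k_j}g(n),\qquad M_j=2^{k_j+1}+G_j,$$

and choose $k_{j+1}$ so that $2^{k_{j+1}-1}>M_j$. Take

$$S_a=\{3\cdot2^{k_j-1}:j\ge1\},\qquad S_b=\{M_j:j\ge1\}.$$

For $k_{j-1}<n\le k_j$ we have

$$D_a(2^n)=3\cdot2^{k_j-1}-2^n\in[2^{k_j-1},2^{k_j+1}).$$

The next element of $S_b$ above this number is $M_j$. Therefore

$$w(n):=D_b(D_a(2^n))=2^{k_j-1}+G_j+2^n.$$

Thus $w$ is strictly increasing and $w(n)>g(n)$.

Take $S_c=\{2^{w(n)}+g(n):n\ge1\}$. Its $n$-th element lies strictly between $2^{w(n)}$ and $2^{w(n)+1}$. Consequently $D_c(2^{w(n)})=g(n)$. ∎

**Proof of Theorem 2.** If $X$ has density $f(\theta,\cdot)$, then $Y=\frac12+\pi^{-1}\arctan X$ has density

$$q(\theta,y)=\pi(1+x^2)f(\theta,x),\qquad x=\tan\big(\pi(y-\tfrac12)\big),\quad0<y<1.$$

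Extended by zero, $q$ is lower semicontinuous on $\Theta\times\mathbb R$. Apply Lemmas 2 and 3 to $q$. All the resulting bricks have $0\le b<2^\ell$.

Choose a strictly increasing function $\lambda$ from the positive integers to themselves such that

$$\lambda(2^j3^r)\ge2\ell(r,j)+r+1\qquad(r,j\ge1).$$

By Lemma 4, there is a $\gamma$ with $\Lambda_\gamma(n)=2^{\lambda(n)}$. One assignment in step 1.2 then replaces $N$ by

$$2^{\lambda(N)}+\lfloor2^{\lambda(N)}t\rfloor.$$

This integer exceeds $N$. Its binary length determines $\lambda(N)$, and hence $N$. Its remaining digits are the first $\lambda(N)$ binary digits of $t$.

Undoing the $k+1$ assignments, we see that the final $N$ determines $J$, $r$, and the first $2\ell+r+1$ digits of each of $t_1,\dots,t_k,U_2$, where $\ell=\ell(r,J)$. Since

$$\lfloor2^{\ell+r+1}t_i\rfloor=2^{\ell+r}+\lfloor2^\ell\theta_i\rfloor,$$

it determines $\lfloor2^\ell\theta\rfloor$. It also determines $I=\lfloor2^{2\ell-J}U_2\rfloor$. The pair $(J,I)$ has the law required in A2.

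The integer $2^\ell+b$, with $b$ as in step 2.2, is therefore a function of the final $N$ alone. Give this function the value 1 at integers that never occur, and represent it as $\Lambda_{\gamma'}$ by Lemma 4. In step 1.3 we then have

$$2^Z=1+(b+U_3)2^{-\ell}.$$

So $2^Z-1$ is the output of A2 for $q$, and $X$ has density $f(\theta,\cdot)$.

For the last assertion, replace $U_2$ by $2^JU_1-1$, which is uniform and independent of $J$. Replace $U_3$ by the fractional part discarded in the last assignment of step 1.2. Given $J$, the multiplier in that assignment is a fixed integer. Hence this fractional part is uniform and independent of the final $N$. ∎

## 4. GENERATORS WITHOUT REAL CONSTANTS

The functions that we call elementary are Kalmár's elementary functions (see Ritchie (1963)). We use the following theorem of Mazzanti (2002): *every elementary function of nonnegative integers is obtained by finitely many substitutions from its arguments, integer constants, $x+y$, $\max(x-y,0)$, $xy$, $\lfloor x/y\rfloor$ and $2^x$.*

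These functions are available with the operations of Theorem 3. Indeed,

$$\max(x-y,0)=(x-y)\Big(1+\Big\lfloor\frac{x-y}{x+y+1}\Big\rfloor\Big),$$

and $\lfloor1/(1+y)\rfloor$, the indicator of $y=0$, implements any convention about division by zero.

Call a lower scheme elementary if an elementary algorithm finds $\ell(r,j)$ and, from $r$, $j$ and $\lfloor2^\ell\theta\rfloor$, the list of bricks in $A_{r,j}(\theta)$.

**Lemma 5.** *A family with an elementary lower scheme has a one-liner of the kind described in Theorem 3.*

**Proof.** Let $U$ be uniform, and let $J$ be the binary length of $\lfloor1/U\rfloor$. This is an elementary function of that integer. We have $P(J=j)=2^{-j}$, and $2^JU-1$ is uniform and independent of $J$.

Compute $r$ by (2) and put $\ell=\ell(r,J)$. Let $I$ and $V$ be the integer and fractional parts of $2^{2\ell-J}(2^JU-1)$. Then $(J,I,V)$ has the law required in A2.

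The selection in Lemma 3 takes elementary time. Hence the positive and negative parts of $b$ are elementary functions of the nonnegative integers $r,J,I$ and $\lfloor2^\ell\theta_i\rfloor+r2^\ell$. On arguments that do not occur, we stop the computation at its time bound and return zero if it has failed. Mazzanti's theorem replaces each of these finitely many functions by a formula, and the output is $(b+V)2^{-\ell}$. ∎

**Proof of Theorem 3.** We construct an elementary lower scheme in each case. Fix $r$ and $j$, and put $\varepsilon=2^{-j}/6$.

*Case (b).* Choose an integer $R\ge r$ with $B(r)/R\le\varepsilon$, so that the mass outside $[-R,R)$ is at most $\varepsilon$. For $x\in[-R,R)$, round $(\theta,x)$ down to the grid of mesh $2^{-\ell}$ and compute $f$ there to within $2^{-\ell}$. Subtract $((k+1)B(R)+1)2^{-\ell}$, round down to a multiple of $2^{-\ell}$, and take the positive part.

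The result is at most $f(\theta,x)$, and differs from it by at most $(2(k+1)B(R)+3)2^{-\ell}$. An elementary choice of $\ell$ makes the integral of this error at most $\varepsilon$. This gives (3).

*Case (a).* In the integer-valued case we add a uniform variate to the output and round down at the end. So assume that the laws are atomless, and treat each of the finitely many $\theta\in\Theta_r$ separately. Markov's inequality gives an elementary $t$ with $P(T>t)\le\varepsilon$.

Unfold the first $t$ steps symbolically along all branches. All stored numbers are rational functions of $u\in[0,1]^t$ with integer coefficients. Let $p$ be the product of the nonzero polynomials among their numerators, their denominators, and the numerators of the first partial derivatives of the outputs. All of this is computed in elementary time. Let $D\ge1$ bound the degree of $p$. Then

$$\operatorname{vol}\{u:|p(u)|<\eta^{tD}\}\le2tD\eta,\qquad0<\eta<1. \tag{4}$$

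To see this, note that a polynomial of degree at most $D$ in one variable, with leading coefficient $\alpha$, has modulus at least $|\alpha|\eta^D$ outside $D$ intervals of length $2\eta$. Apply this to the last variable, and use induction on the leading coefficient. The induction ends with a nonzero integer.

Take $\eta=\varepsilon/(2tD)$ and $\delta=\eta^{tD}$. Divide $[0,1]^t$ into dyadic cubes of side $h$, so small that $p$ varies by less than $\delta/4$ on each. Consider the cubes at whose centers $|p|\ge3\delta/4$. They cover $\{|p|\ge\delta\}$. On each of them $|p|\ge\delta/2$, so the program follows a single branch. Keep those on which it halts within $t$ steps. By (4), their total volume is at least $1-2\varepsilon$.

On a kept cube the output $F$ is not constant, since the law is atomless. So the numerator of some $\partial_iF$ is a factor of $p$. All factors of $p$ have elementary upper bounds, and $|p|\ge\delta/2$. It follows that $1/|\partial_iF|$ and the first and second derivatives of $F$ have elementary bounds that do not depend upon $h$. We may therefore choose $1/h$ elementary and compute, for each kept cube, a rational $\kappa>0$ with

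$$\kappa\le|\partial_iF|\le(1+\varepsilon)\kappa$$

throughout the cube.

Cut the cube into boxes of length $h$ in direction $i$, so thin that $F$ varies by at most $\varepsilon\kappa h$ on each end face. An elementary number of boxes suffices. For each box, take the image of its central segment and remove $\varepsilon\kappa h$ from both ends. The remaining interval has length at least $(1-2\varepsilon)\kappa h$, and lies in the image of every segment that crosses the box in direction $i$.

If the box has volume $v$, it thus contributes at least $v/((1+\varepsilon)\kappa h)$ to the density on this interval. This accounts for a mass of at least $(1-3\varepsilon)v$. Summing over all boxes, we obtain a rational step function that is almost everywhere below the density and has integral at least $1-5\varepsilon$. Bricks of a sufficiently high elementary level, common to all $\theta\in\Theta_r$, fill the region under it except for an area $\varepsilon$. This gives (3). ∎

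## 5. MACHINES WITHOUT THE INTEGER PART

**The upper bound.** We first prove Theorem 4(i). Let $f\in C^s$. On a dyadic cube $Q$ of side $2^{-j}$, with lowest corner $x_Q$, the Taylor polynomial $P_Q$ of degree $\lfloor s\rfloor$ is within $C_02^{-js}$ of $f$. Let $\nu$ be the number of monomials of degree at most $\lfloor s\rfloor$, and put $A=\max(\sup f,\,C_0+\nu)$.

Starting from $f_{-1}=0$, we construct functions $f_j$, polynomial on each cube of level $j$, such that

$$|f-f_j|\le A2^{-js}. \tag{5}$$

On $Q$, write $2^{js}(P_Q-f_{j-1})$ as a polynomial in $2^j(x-x_Q)$. It is bounded by $C_0+2^sA$ on the unit cube, so its coefficients are bounded independently of $j$ and $Q$. Round them to integers, multiply by $2^{-js}$, and add the result to $f_{j-1}$. This gives (5).

Write all the rounded coefficients, level by level, in blocks of fixed length in the binary expansion of one constant, ending each block with a zero. An arithmetic program computes $f_j(x)$ from $f_{j-1}(x)$ in $O(2^{jd})$ steps. It reads the blocks of level $j$ and uses those of the cube that contains $x$.

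Now apply the series method, with the dominating function $\sup f$ and the bounds $f_j\pm A2^{-js}$. A trial goes beyond level $j$ with probability $O(2^{-js})$. Hence the time $T_i$ of the $i$-th trial satisfies $P(T_i>t)\le Ct^{-s/d}$. The number $N$ of trials is geometric, and $\{N\ge i\}$ is independent of $T_i$. Therefore

$$P(T>t)\le\sum_{i\ge1}P(N\ge i)\,P\Big(T_i>\frac t{2i^2}\Big)=O(t^{-s/d}).\qquad∎$$

**The lower bound.** Fix a $C^\infty$ function $\psi$ with compact support in $(0,1)^d$ such that

$$|\psi|\le1,\qquad\int\psi=0,\qquad\beta:=\int_{x_1<1/2}\psi>0.$$

For a dyadic cube $Q$ of level $j$, put $\psi_Q(x)=\psi(2^j(x-x_Q))$. Let $Q^-$ be the half of $Q$ with the smaller first coordinate. Given $a_j\ge0$ with $\sum a_j\le\frac12$, and independent fair signs $\epsilon_Q$, consider the random density

$$f=1+\sum_{j\ge1}a_j\sum_{Q\text{ of level }j}\epsilon_Q\psi_Q. \tag{6}$$

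A *text* is a program whose constants are left as a free vector $c\in\mathbb R^q$. For a fixed list of operations there are countably many texts. Fix a text, a time $t$, and a level $j$ with $a_j>0$. Put

$$m=2^{jd},\qquad\rho=\beta a_j/8,\qquad n=\lceil4m/\rho^2\rceil.$$

The *outcome* of a string $u\in(0,1)^t$ of uniform variates is the cube $Q$ of level $j$ if the program halts within $t$ steps with output in $Q^-$. If there is no such cube, the outcome is void. Let $\Pi$ be the largest number of different lists of outcomes that $n$ fixed strings can produce as $c$ varies.

**Lemma 6.** *Outside an event of probability at most $2\Pi e^{-m/8}$, every $c$ for which the text generates (6) satisfies $P(T>t)\ge\rho$.*

**Proof.** Define vectors in $\mathbb R^m$ by

$$v_Q(c)=P_c(T\le t,\ X\in Q^-),\qquad w_Q=\int_{Q^-}f.$$

If the text generates $f$ with constants $c$, then $\|v(c)-w\|_1\le P_c(T>t)$. It suffices to bound the probability that $\inf_c\|v(c)-w\|_1<\rho$.

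Condition on the signs at all other levels. Call a sign vector $\epsilon\in\{-1,1\}^m$ bad if this inequality holds, and choose a corresponding $c(\epsilon)$.

Let $\hat v(c)$ be the vector of relative frequencies of the outcomes of $n$ independent strings. Then

$$E\|\hat v(c)-v(c)\|_1\le\sum_Q\sqrt{v_Q(c)/n}\le\sqrt{m/n}\le\rho/2.$$

By Markov's inequality and averaging, there are $n$ fixed strings for which $\|\hat v(c(\epsilon))-v(c(\epsilon))\|_1\le\rho$ for at least half of the bad $\epsilon$.

If two of these have the same $\hat v$, their vectors $w$ are at distance less than $4\rho=\beta a_j/2$. Each differing sign contributes $2\beta a_j/m$ to this distance, so they differ in fewer than $m/4$ places. By Hoeffding's inequality, a Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. Since $\hat v$ takes at most $\Pi$ values, there are at most $2\Pi\,2^me^{-m/8}$ bad vectors. ∎

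**Proof of Theorem 4(ii).** Take $a_j=\frac12(2^s-1)2^{-js}$. The derivatives of order $i$ of the $j$-th term of (6) are $O(2^{j(i-s)})$. With $i=\lfloor s\rfloor$, the derivatives of order $i$ of $f$ change over a distance $h$ by at most

$$C\sum_j2^{j(i-s)}\min(1,2^jh)=O(h^{s-i}).$$

So $f\in C^s$ for every choice of signs.

We use Warren's bound in the form given by Goldberg and Jerrum (1995): *$M\ge q\ge1$ real polynomials of degree at most $D$ in $q$ variables take at most $(8eDM/q)^q$ sign patterns, zero being counted as a sign.*

For a fixed string, the first $t$ steps form a tree with at most $(t+1)3^t$ nodes. Each number computed is a quotient of polynomials in $c$ of degree at most $2^t$. The outcome is determined by the signs of these polynomials and of those that compare the output coordinates with the multiples of $2^{-j-1}$ in $[0,1]$. Since $\log n=O(j)$, we obtain

$$\log\Pi\le C(t+j),$$

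where $C$ depends only upon the text, $s$, $d$ and $\psi$.

Take $t=t_j=\lfloor2^{jd}/(16C)\rfloor$. The bound in Lemma 6 is then at most $2\exp(Cj-2^{jd}/16)$, which is summable. Apply the Borel-Cantelli lemma to each of the countably many texts. For almost every choice of signs, every arithmetic generator of $f$ satisfies $P(T>t_j)\ge\beta a_j/8$ for all large $j$. Since $P(T>t)$ is monotone and $t_{j+1}/t_j\to2^d$, the assertion follows. ∎

Call a program *tame* if its operations are $+,-,\times,/$, $\exp$, $\log$, $\arctan$, and $\sin$ and $\cos$ restricted to $[-\pi,\pi]$.

**Theorem 5.** *Let $\omega\ge0$ be nondecreasing and unbounded. There is a continuous density on $[0,1]$, with values in $[\frac12,\frac32]$, for which every tame generator has $E\,\omega(T)=\infty$.*

**Proof.** These operations are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller (1994)). In an o-minimal structure, every definable family of sets has finite Vapnik-Chervonenkis dimension (see Laskowski (1992)). For a fixed text and a fixed $t$, this applies to the family, indexed by $c$, of the sets

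$$\{(u,x):\text{on the string }u\text{ the program halts within }t\text{ steps with output}<x\}.$$

If its dimension is $V$, Sauer's lemma gives $\Pi\le(n(2m+1)+1)^V$. For fixed $t$ and fixed amplitude $a_j$, this is polynomial in $m$.

Choose $t_i$ with $\omega(t_i)\ge4^i$. Then choose levels $j_1<j_2<\cdots$, with amplitudes $a_{j_i}=2^{-i-1}$, so large that the bound of Lemma 6 at time $t_i$ is at most $2^{-i}$ for each of the first $i$ texts. Let all other amplitudes be zero. For almost every choice of signs, every tame generator of (6) satisfies $P(T>t_i)\ge\beta2^{-i-4}$ for all large $i$. Hence $E\,\omega(T)\ge\beta2^{i-4}$ for all large $i$. ∎

**Remark 3.** The restriction on $\sin$ and $\cos$ is essential. Without it, these functions and $\arctan$ give $x\bmod1$ in a bounded number of steps, and Theorem 2 applies. On the other hand, an arithmetic program finds $\lfloor x\rfloor$ in $O(\log(2+|x|))$ steps. Thus Theorems 4 and 5 remain true if the integer part is allowed at a cost of $\log(2+|x|)$.

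## 6. THE KOLMOGOROV-SMIRNOV AND RELATED DISTRIBUTIONS

**The limit laws.** The limit laws of the squared Kolmogorov-Smirnov and Kuiper statistics, and of the von Mises, Watson and Anderson-Darling statistics, are infinite convolutions of gamma laws with explicit scales of order $j^{-2}$. Their means are finite, and their characteristic functions decrease faster than any power. Fourier inversion shows that their densities are Lipschitz and can be approximated in elementary time. So Theorem 3(b) applies to all of them.

It also applies to the logarithm of a gamma variable with shape $e^\theta$, and to the sum of a Poisson variable with mean $e^\theta$ and an independent uniform variable. The gamma and Poisson families therefore have extended one-liners with integer constants and a single uniform variate.

**Finite samples.** For a uniform sample of size $n\ge2$, the same five statistics have atomless laws. The first four are computed from the sorted sample by arithmetic programs in $O(n^2)$ steps. By Theorem 3(a), each has the law of a fixed formula in $n$ and one uniform variate, with integer constants. The Anderson-Darling statistic involves logarithms, but Theorems 1 and 2 give simple one-liners for all five, valid for all $n\ge2$ at once.

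**From the Kolmogorov-Smirnov law to the von Mises law.** Devroye (1981, Section 4) observed that no simple function was known that takes the limit variable $K_\infty$ to one distributed as $W_\infty^2$. If simplicity is measured only by the number of operations, there is one.

**Theorem 6.** *There is a loop-free formula $\Phi$, with finitely many real constants and no further random input, such that $\Phi(K_\infty)$ is distributed as $W_\infty^2$.*

**Proof.** Write $K=K_\infty$. Both variables have continuous densities, and $K$ is unbounded. We define $\Phi$ on $[j-1,j)$ for $j=1,2,\dots$ in turn. Let $R$ be the density of $W_\infty^2$ minus the contributions of the earlier intervals. By induction, $R$ is nonnegative, has finitely many discontinuities, and satisfies

$$\int R=P(K\ge j-1)>p_j:=P(j-1\le K<j).$$

Choose finitely many rectangles under $R$, say $q$ of them, whose bases are disjoint dyadic intervals and whose total area $\alpha$ exceeds $p_j$.

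Divide $[j-1,j)$ into $M_j$ equal intervals. Let $w_i$ be the length of the $i$-th interval times the supremum of the density of $K$ on it. For large $M_j$,

$$\sum_iw_i+q\max_iw_i\le\alpha.$$

The intervals can then be assigned to rectangles, one at a time, so that the weights in each rectangle add up to at most its area. Map each interval affinely onto the base of its rectangle. The contribution to the density is at most $R$, and the induction continues. The total mass placed is one, so $\Phi(K)$ has the required law.

Finally, put $j=1+\lfloor K\rfloor$ and $N=2^j3^{\lfloor M_jK\rfloor}$. Then

$$\Phi(K)=\big(b(N)+((M_jK)\bmod1)\big)2^{-\ell(N)}$$

for integer functions $b\ge0$ and $\ell\ge1$. Lemma 4 provides formulas for $M_j$, $b+1$ and $\ell$. ∎
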